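# Blind Community Inference From K+1 Nodes of a High-Degree Block Model: Algorithm and Lower Bounds

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper asks how many random nodes must be observed to recover, from low-pass graph signals alone, the partition that they inherit from the $K$ communities of an unknown $N$-node graph. The excitation may be arbitrarily ill-conditioned, provided that it reaches all $K$ low frequencies. The existing spectral method needs a sample from every community, which takes about $K\log K$ nodes. We find the exact threshold for balanced stochastic block models with $K\ge3$, moderate mixing, and average degree above a large fixed power of $K\log N$, when noise and high-frequency leakage are negligible. A polynomial-time algorithm succeeds with high probability from $K+1$ nodes and $K$ signals. With $K$ nodes, every method fails with constant probability for some excitation, even given the exact covariance. We also construct modular graphs on which no method improves on $K\log K$.**

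***Index Terms*—Community detection, graph signal processing, hidden nodes, lower bounds.**

## I. Introduction

Measurements on a large network are usually available at only a few of its nodes. A basic question is which of these nodes belong to the same community. When the edges are unknown, the answer has to come from the signals, which the hidden nodes also shape.

Blind community inference from fully observed signals was studied in [2]–[4]. Wai, Eldar, Ozdaglar and Scaglione [1] introduced the problem with hidden nodes. Their *Task A* is to find the partition that the observed nodes inherit from the $K$ communities of the whole graph. They apply $K$-means to the $K$ principal eigenvectors of the observed covariance. With an ideal low-pass filter and no noise, this method needs only a rank condition on the excitation. However, it returns $K$ clusters, and [1] accordingly asks that every community be represented. Under uniform sampling this takes about $K\log K$ nodes.

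A missing community does more harm than changing the number of clusters. Its signal reaches the observed nodes through boundary edges, and if it is strong, it can mask the communities that are present. We ask whether the inherited partition can still be recovered for every excitation.

Related results do not answer this question. The follow-up work [5] assumes white excitation and nearly orthogonal sampled eigenvectors. Random sampling of bandlimited signals [6] uses order $K\log K$ nodes of a known graph. Variable clustering [7] assumes that the latent group signals are well separated. The count $K+1$ is familiar from MUSIC [8] and joint sparse recovery [9], where the dictionary is known. Null vectors are used in [10] to group linearly dependent features.

Our contributions are as follows. All of them concern communities of equal size.

- *(Algorithm)* We show that $K+1$ nodes suffice if the rows of the spectral embedding are tightly clustered and have no flat direction within a community. Noise and leakage must be small relative to the weakest excited mode. Stochastic block models (SBMs) with moderate mixing and degree at least $(K\log N)^{C_0}$ satisfy the graph condition.
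- *(Matching lower bound)* On the same SBMs with $K\ge3$, no method is reliable with $K$ nodes. With $n$ nodes, the failure probability tends to one if $K-n\to\infty$ and $n/\sqrt K\to\infty$.
- *(Example)* If the rows are only assumed to be tightly clustered, the threshold is $K\log K$.

The proofs borrow a sampling argument in the style of Clarkson [11] (see also [12]) and a search strategy from information set decoding [13]. The exponents, including $C_0$, are large and have not been optimized. The results therefore locate a limit and are not a recipe for small graphs.

Section II gives the model, Section III the algorithm, and Section IV the lower bounds.

*Notation.* We write $[n]=\{1,\dots,n\}$, $e_k$ for a canonical basis vector, and $1_T$ for the indicator of $T$. The norm $\|\cdot\|$ is Euclidean or spectral, and $\Phi^+$ is the pseudoinverse of $\Phi$. Constants in $O(\cdot)$ are absolute.

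## II. Signal and Graph Model

### A. Graph and Communities

Consider a weighted graph with adjacency matrix $A$ and degree matrix $D$. Its $N$ nodes form $K\ge2$ communities $\mathcal C_1,\dots,\mathcal C_K$ of equal size, and $z(i)$ is the label of node $i$. Put $A_{\sf norm}=D^{-1/2}AD^{-1/2}$. The columns of $V_K$ are the eigenvectors of $I-A_{\sf norm}$ for its $K$ smallest eigenvalues.

Fix a parameter $\omega\ge K$, which will control the failure probability, and set

$$p=\omega^{-10},\qquad \delta=\omega^{-15},\qquad L=\lceil 3\log\omega/\log\log\omega\rceil .$$

**Assumption 1.** *There are $\varepsilon\in(0,\delta^8]$ and $X\in\mathbb R^{N\times K}$ with the same column space as $V_K$, whose rows $x_i$ satisfy the following for every $k$.*

1. *(Concentration) All but a fraction $p$ of the nodes $i\in\mathcal C_k$ have $\|x_i-e_k\|\le\varepsilon$.*
2. *(Spread) For every unit vector $v$ and every $c\in\mathbb R$, at most a fraction $p$ of the nodes $i\in\mathcal C_k$ have $|\langle x_i,v\rangle-c|\le\delta\varepsilon$.*

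The first condition is a small-radius condition of the kind used in [1, Def. 1]. The second says that no cluster is flat.

### B. Graph Signals

As in [1], each signal is the output of a low-pass graph filter, driven by an excitation with unknown covariance $BB^\top$, plus noise. Let the columns of $Y\in\mathbb R^{N\times m}$ be $m$ such signals. We treat $Y$ as fixed, and it may depend on the graph in any way.

**Assumption 2.** *We have $Y=X\Phi+W$, where $\Phi\in\mathbb R^{K\times m}$ has singular values $0<s_1\le\dots\le s_K$, and every row of $W$ has norm at most $\delta^7\varepsilon s_1$.*

Here $W$ collects leakage and noise. The *ideal model* has the filter $V_KV_K^\top$, no noise, and a Gaussian excitation with $\operatorname{rank}(V_K^\top B)=K$, which is the rank condition of [1]. In this model Assumption 2 holds almost surely, with $W=0$, once $m\ge K$.

No bound is placed on $s_K/s_1$, and this is the source of the difficulty. If the ratio were known to be much smaller than $1/\varepsilon$, comparing the signals of two nodes would decide whether they share a community.

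### C. Hidden Nodes and the Inference Problem

We draw $n$ nodes uniformly with replacement, independently of $Y$, and index them by $[n]$. Sampling without replacement changes probabilities by at most $n^2/N$. A subscript $\sf o$ denotes restriction to the sampled rows. With $Z$ the $N\times K$ membership matrix, write

$$X_{\sf o}=Z_{\sf o}+E,\qquad T_k=\{i\in[n]:z(i)=k\},\qquad J=\{k:T_k=\emptyset\}.$$

We call the nonempty sets $T_k$ *groups*. The task is to recover the partition into groups exactly from $Y_{\sf o}$. The number of groups is unknown, and nothing is asked about the missing communities $J$.

## III. Inference From K+1 Nodes

### A. Inference Method

Let $n=K+1$. The principal subspace is now a hyperplane, and the entries of its normal vector $w$ nearly sum to zero over each group. This gives one scalar test for $2^n$ subsets. We first shorten the list of candidates using the rest of the spectrum.

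For $\tau>0$, define a regularized Capon-type norm [14] by

$$\|u\|_\tau^2:=\tau^2u^\top(Y_{\sf o}Y_{\sf o}^\top+\tau^2I)^{-1}u=\min_c\big\{\|u-Y_{\sf o}c\|^2+\tau^2\|c\|^2\big\}.\tag{1}$$

For a suitable $\tau$, most group indicators have a tiny norm, while no small set that cuts a group does. Lowering $\tau$ reduces the number of exceptional groups. To *refine* a partition by a set $T$ means to split each cell into its parts inside and outside $T$.

**Algorithm 1: Inference by Successive Refinement.**

1. **Input:** $Y_{\sf o}$ and $\omega$. Let $\sigma_1\le\dots\le\sigma_K$ be the $K$ largest singular values of $Y_{\sf o}$. Let $w$ be a unit eigenvector of $Y_{\sf o}Y_{\sf o}^\top$ for its smallest eigenvalue. Set $\mathcal P=\{[n]\}$ and $r=\lfloor K/64\rfloor$.
2. While $r\ge24\log\omega$:
   - Set $\tau=\sigma_{8r}$. Cut each cell of $\mathcal P$ into as few blocks as possible, each of size at most $r/(2L)$.
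   - For each union $S$ of at most $L$ blocks of one cell, and each $i\in S$, compute
   $$u=\arg\min_{\operatorname{supp}(u)\subseteq S}\ \|u-e_i\|^2+\delta^{-12}\|u\|_\tau^2\tag{2}$$
   and form the candidate $T=\{j:u_j\ge1/(2L)\}$.
   - Refine $\mathcal P$ by all candidates with $\|1_T\|_\tau\le\delta^6$. Replace $r$ by $\lfloor r/2\rfloor$.
3. Refine $\mathcal P$ by all sets $T$ that lie in one cell and satisfy $|T|\le L$ and $|\langle w,1_T\rangle|\le\delta^3$.
4. **Output:** $\mathcal P$.

### B. Performance Analysis

In the next three statements, Assumptions 1 and 2 hold, $n=K+1$, and $\omega$ exceeds an absolute constant. The first lemma is the main step. It uses the fact that the missing communities form a random set which does not depend on the excitation.

**Lemma 1.** *With probability $1-O(\omega^{-2}\log\omega)$, the following holds for every $r$ used in line 2, with $\tau=\sigma_{8r}$. There is a set $\mathcal B_r\subseteq[K]$, determined by $\Phi$ and the sampled labels, such that $|\mathcal B_r|\le256\,r\log\omega$ and*

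$$\|1_{T_k}\|_\tau\le\delta^7\qquad\text{for all }k\notin\mathcal B_r.\tag{3}$$

*Moreover, every $u$ with at most $r/2$ nonzero entries satisfies*

$$\operatorname{dist}(u,\operatorname{range}Z_{\sf o})\le\delta^{-5}\|u\|_\tau.\tag{4}$$

The proof is in Appendix A. The next lemma, proved in Appendix B, shows that one vector can decide a short list.

**Lemma 2.** *Let $\mathcal F$ be a family of subsets of $[n]$ determined by $\Phi$ and the sampled labels. With conditional probability at least $1-(|\mathcal F|+2)np$ given the labels, each $T\in\mathcal F$ has $|\langle w,1_T\rangle|\le\delta^3$ if and only if it is a union of groups.*

**Theorem 1.** *Algorithm 1 returns the inherited partition with probability at least $1-1/\omega$. On that event it uses one singular value decomposition and $\omega^{O(1)}$ further arithmetic operations.*

The proof is in Appendix C. We now turn to the SBM with a uniformly random balanced partition. Edges are independent, with probability $a$ inside communities and $b$ between them. Define the degree and mixing parameters

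$$d=\tfrac NK\big(a+(K-1)b\big),\qquad \varphi=Nb/d .$$

**Assumption 3.** *With $\omega=K\log N$, we have $a\le1/2$, $\omega^{-2}\le\varphi\le1/2$ and $d\ge\omega^{C_0}$, where $C_0$ is a sufficiently large absolute constant.*

This covers fixed $K$ with a large enough polylogarithmic degree. In denser graphs, $K$ may grow as a small power of $N$.

**Proposition 1.** *Under Assumption 3, the graph satisfies Assumption 1 with $\varepsilon=\omega/\sqrt d$, with probability $1-O(1/\omega)$.*

The proof is in Appendix D. For almost every such graph, $K$ signals on $K+1$ nodes therefore suffice under each excitation of the ideal model. When $K$ is large, about $K/e$ communities are missing from such a sample.

## IV. Lower Bounds

Both lower bounds are in the ideal model. The estimator is given the exact covariance of the observed nodes, from which it can simulate any number of signals.

### A. Block Models With at Most K Observed Nodes

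**Theorem 2.** *Let Assumption 3 hold, with $N$ large and $3\le n\le K$. In each case below there is a randomized choice of $B$, depending on the labelled graph but not on the sample, for which the claim holds for every estimator.*

1. *The failure probability is at least $\frac1{20}\binom n3/\binom K3$. In particular, it is at least $1/20$ when $n=K$.*
2. *The failure probability tends to one if $K-n\to\infty$ and $n/\sqrt K\to\infty$.*

The proof is in Appendix E. Some lower restriction on $n$ is needed, since for $n=o(\sqrt K)$ all groups are singletons with high probability. Among $n\ge\max\{3,K/2\}$, the smallest value that permits vanishing error for all excitations is thus exactly $K+1$.

### B. Modular Graphs Without Spread

The improvement over $K\log K$ is lost if the spread condition is dropped.

**Theorem 3.** *Let $K\to\infty$ and $n=K(\log K+t)$.*

1. *Suppose that $t\to+\infty$ and $\|x_i-e_{z(i)}\|\le n^{-2}$ for all nodes. Then the principal subspace determines the inherited partition with probability tending to one.*
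2. *For every $\varepsilon>0$ and every multiple $N$ of $2K$, there are a connected weighted graph with $\|x_i-e_{z(i)}\|\le\varepsilon$ for all nodes, and an excitation, with the following property. If the node names are randomly permuted, $n\ge K$ and $t\to-\infty$, then every estimator fails with probability tending to one.*

The first part is a routine coupon collector bound. The second shows that the requirement in [1] cannot be relaxed for general modular graphs. Both are proved in Appendix F.

## V. Conclusion

For high-degree balanced block models with moderate mixing and nearly ideal low-pass signals, the threshold for blind inference under arbitrary excitations is $K+1$ nodes. For general modular graphs it is $K\log K$. The difference comes from the fluctuations of the eigenvectors within communities. We have not determined the threshold at logarithmic degree or at a constant noise level.

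## Appendix A: Proof of Lemma 1

Given the sampled labels, the rows of $X_{\sf o}$ are independent, and row $i$ is uniform on its community. Factors $O(n)$ are at most $1/\delta$ for large $\omega$, and we absorb them in this way.

We use the following standard fact [15]. A finite family of vectors contains a basis of its span in which every member has coefficients in $[-1,1]$. Indeed, a basis of maximal volume has this property by Cramer's rule.

**Lemma 3.** *Condition on the labels. Fix a subspace $U\subseteq\mathbb R^K$ of dimension $q\ge1$ and a set $R\subseteq[n]$ with $|R|\ge q$. Except with probability $(np)^{|R|-q+1}$, we have $\|(X_{\sf o}v)_R\|\ge\delta^2\varepsilon\|v\|$ for all $v\in U$.*

*Proof.* Suppose that a unit vector $v\in U$ violates the bound. Apply the fact above to the projections of the rows in $R$ onto $U\cap v^\perp$, and pad the basis to an index set $I\subseteq R$ of size $q-1$.

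For each $i\in R\setminus I$, there are $c_j\in[-1,1]$ such that the projection of $x_i-\sum_{j\in I}c_jx_j$ onto $U$ is a multiple of $v$. By the Cauchy–Schwarz inequality, its length is at most $\sqrt q\,\delta^2\varepsilon\le\delta\varepsilon$.

Choose a unit vector $\nu_I\in U$ orthogonal to the rows in $I$, as a function of those rows only. Then $|\langle x_i,\nu_I\rangle|\le\delta\varepsilon$ for all $i\in R\setminus I$. For fixed $I$, the spread condition bounds the probability of this event by $p^{|R|-q+1}$. There are at most $n^{|R|-q+1}$ choices of $I$. ∎

By Assumption 1 and Lemma 3, except with conditional probability $2np$,

$$\max_{i\in[n]}\|x_i-e_{z(i)}\|\le\varepsilon,\qquad\|E\|\le\sqrt n\,\varepsilon,\qquad\sigma_{\min}(X_{\sf o})\ge\delta^2\varepsilon.\tag{5}$$

Assumption 2 also gives $\|W_{\sf o}\|\le\sqrt n\,\delta^7\varepsilon s_1$.

*Step 1: the missing communities.* If line 2 is executed, then $K\ge64$, and each $k$ lies in $J$ with probability $(1-1/K)^{K+1}\ge1/3$. The indicators of these events are negatively associated [16]. Hence Chernoff's bounds apply to their nonnegatively weighted sums, and $J$ avoids a fixed set of size $h$ with probability at most $(2/3)^h$.

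Let $U_j$ be the span of the left singular vectors of $\Phi$ for $s_1,\dots,s_j$. For $t\in\{r,8r\}$, consider the quadratic form $y\mapsto\|y_J\|^2$ on $U_{8t}$. Its eigenvalues lie in $[0,1]$. Its trace is the sum over $J$ of the diagonal entries of the projector onto $U_{8t}$, and has mean at least $8t/3$. The trace is therefore at least $2t$, except with probability $e^{-t/12}\le\omega^{-2}$.

In that case at least $t$ eigenvalues are at least $1/9$. We obtain a subspace $U'_t\subseteq U_{8t}$ of dimension $t$, determined by the labels, with

$$\|y_J\|\ge\|y\|/3\qquad\text{for all }y\in U_t'.\tag{6}$$

Next, let $f_1,\dots,f_K$ be the rows of a matrix whose columns form a basis of $U_{64r}$. For $I\subseteq[K]$, let $\mathcal B(I)$ consist of those $k$ for which $f_k$ is not a combination of $(f_j)_{j\in I}$ with coefficients in $[-1,1]$. Some $I\subseteq J$ with $|I|\le64r$ has $\mathcal B(I)\cap J=\emptyset$. Set $\mathcal B_r=\mathcal B(I)$. A union bound over all possible $I$ gives

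$$\mathbb P\big(|\mathcal B_r|>256\,r\log\omega\big)\le(K+1)^{64r}(2/3)^{256r\log\omega}\le\omega^{-2}.$$

The columns of $Z_{\sf o}$ indexed by $J$ vanish. So for each $k\notin\mathcal B_r$, subtracting the combination from $e_k$ gives a vector $v$ with

$$v\perp U_{64r},\qquad Z_{\sf o}v=1_{T_k},\qquad\|v\|\le2\sqrt n.\tag{7}$$

Finally, apply Lemma 3 to $(U_r')^\perp$, which has dimension $K-r$. Except with probability $(n+1)^{r/2}(np)^{r/2+2}\le\omega^{-2}$,

$$\|(X_{\sf o}v)_{[n]\setminus S}\|\ge\delta^2\varepsilon\|v\|\qquad\text{whenever }v\perp U_r'\text{ and }|S|\le r/2.\tag{8}$$

There are $O(\log\omega)$ values of $r$. We assume from now on that all these events occur.

*Step 2: the size of $\tau$.* The vectors $u\in\operatorname{range}X_{\sf o}$ with $X_{\sf o}^\top u\in U'_{8r}$ form a space of dimension $8r$. By (6), they satisfy

$$\|\Phi^\top X_{\sf o}^\top u\|\le s_{64r}\|X_{\sf o}^\top u\|\le3s_{64r}\|(X_{\sf o}^\top u)_J\|\le3s_{64r}\|E\|\,\|u\|.$$

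The Courant–Fischer theorem turns this into an upper bound on the $8r$-th smallest nonzero singular value of $X_{\sf o}\Phi$. That value is also at least $\sigma_{\min}(X_{\sf o})s_{8r}$. Accounting for $W_{\sf o}$ by Weyl's inequality, we get

$$\tfrac12\delta^2\varepsilon\,s_{8r}\le\tau\le4\sqrt n\,\varepsilon\,s_{64r}.\tag{9}$$

In particular, $\tau\ge\|W_{\sf o}\|$. Define

$$\psi(u)=\min_v\big\{\|u-X_{\sf o}v\|+\tau\|\Phi^+v\|\big\}.$$

Substituting $c=\Phi^+v$ in (1), and conversely $v=\Phi c$ in $\psi$, shows that

$$\psi(u)/3\le\|u\|_\tau\le2\psi(u).\tag{10}$$

*Step 3: proof of (3).* Take $v$ from (7). Since $\|\Phi^+v\|\le\|v\|/s_{64r}$, (9) gives

$$\psi(1_{T_k})\le\big(\|E\|+\tau/s_{64r}\big)\|v\|\le10n\varepsilon.$$

Now (3) follows from (10) and $\varepsilon\le\delta^8$.

*Step 4: proof of (4).* Let $u$ be supported on $S$, where $|S|\le r/2$, and let $v$ attain $\psi=\psi(u)$. By (9), the projection of $v$ onto $U_{8r}$ has norm at most $s_{8r}\psi/\tau\le2\psi/(\delta^2\varepsilon)$.

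By (6), the projection from $\mathbb R^J$ onto $U_r'$ has a right inverse of norm at most 3. Hence some $g$ supported on $J$ satisfies

$$v':=v-g\perp U_r',\qquad \|g\|\le6\psi/(\delta^2\varepsilon).$$

As $X_{\sf o}g=Eg$, we have $\|u-X_{\sf o}v'\|\le7\sqrt n\,\psi/\delta^2$. Since $u$ vanishes outside $S$, (8) yields $\|v'\|\le7\sqrt n\,\psi/(\delta^4\varepsilon)$. Therefore

$$\|u-Z_{\sf o}v'\|\le\|u-X_{\sf o}v'\|+\|E\|\,\|v'\|\le14n\psi/\delta^4\le\delta^{-5}\|u\|_\tau.\qquad∎$$

## Appendix B: Proof of Lemma 2

Assume (5), and let $w_0$ be a unit null vector of $X_{\sf o}^\top$. We have $\|Y_{\sf o}^\top w\|\le\|Y_{\sf o}^\top w_0\|\le\|W_{\sf o}\|$, so $\|\Phi^\top X_{\sf o}^\top w\|\le2\|W_{\sf o}\|$. The component of $w$ in $\operatorname{range}X_{\sf o}$ thus has norm at most $2\sqrt n\,\delta^5$. After a choice of sign, $|\langle w-w_0,1_T\rangle|\le\delta^4$ for every $T$.

If $T$ is a union of groups, then $1_T=Z_{\sf o}v$ for a binary vector $v$. Hence $|\langle w_0,1_T\rangle|=|\langle w_0,Ev\rangle|\le n\varepsilon$, and $T$ passes the test.

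Suppose instead that $T$ passes the test and separates two nodes $j,j'$ of one group. Then $|\langle w_0,1_T\rangle|\le\delta^2$. Pick $i$ with $|w_0(i)|\ge n^{-1/2}$. The other $K$ rows of $X_{\sf o}$ form an invertible matrix. They determine a unique $v$ such that $X_{\sf o}v-1_T=\rho e_i$ for some $\rho$. Taking the inner product with $w_0$ gives $|\rho|\le\sqrt n\,\delta^2$.

It follows that $|\langle x_j-x_{j'},v\rangle|\ge1/2$, so $\|v\|\ge1/(4\varepsilon)$. Consequently,

$$\frac{|\langle x_i,v\rangle-1_T(i)|}{\|v\|}\le4\sqrt n\,\delta^2\varepsilon\le\delta\varepsilon.$$

For fixed $i$ and $T$, the vector $v$ does not depend on row $i$, so this event has probability at most $p$. A union bound over $i$ and $T\in\mathcal F$ completes the proof. ∎

## Appendix C: Proof of Theorem 1

Some group has more than $L$ nodes with probability at most $K(n/K)^L/L!=\omega^{-2+o(1)}$. Assume that none does, and that the conclusions of Lemma 1 hold. We claim that after round $r$, every cell is a union of groups, and every group $T_k$ with $k\notin\mathcal B_r$ is a cell.

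The indicator of a set that cuts a group is at distance at least $1/\sqrt2$ from $\operatorname{range}Z_{\sf o}$. Candidates have at most $r/2$ nodes, so (4) shows that every accepted candidate is a union of groups. This proves the first assertion by induction.

For the second, take a group $T=T_k$ with $k\notin\mathcal B_r$, and a node $i\in T$. The group lies in one cell and meets at most $L$ blocks, so one of the sets $S$ contains it. Let $F$ be the objective in (2) and $u$ its minimizer.

The projection of $e_i$ onto $\operatorname{range}Z_{\sf o}$ is $u_0=1_T/|T|$. Put $\gamma=\|e_i-u_0\|\le1$. By (3), $F(u_0)\le\gamma^2+\delta^2$. On the other hand, $F(u)\le F(0)=1$ gives $\|u\|_\tau\le\delta^6$. By (4), $u$ is then within $\delta$ of $\operatorname{range}Z_{\sf o}$, so $F(u)\ge\gamma^2-2\delta$. Strong convexity yields

$$\|u-u_0\|^2\le F(u_0)-F(u)\le3\delta.$$

Thresholding $u$ therefore returns $T$, which is accepted by (3). This proves the claim.

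Let $\mathcal E$ be the union of the groups indexed by $\mathcal B_r$ in the last round. If there is no round, then $n=O(\log\omega)$ and we take $\mathcal E=[n]$. In both cases $|\mathcal E|=O(L\log^2\omega)$, and each cell is a group or a subset of $\mathcal E$.

Let $\mathcal F$ consist of the sets of at most $L$ nodes that lie in one group or in $\mathcal E$. This family is determined by $\Phi$ and the labels, and

$$|\mathcal F|\le n2^L+\big(O(\log^2\omega)\big)^L=\omega^{6+o(1)}.$$

By Lemma 2, except with probability $\omega^{-3+o(1)}$, line 3 accepts every group and no set that cuts one. The output is then correct, and the total failure probability is at most $1/\omega$.

At the start of round $r$, the claim bounds the size of each cell by $O(rL\log\omega)$. A cell thus has $O(L^2\log\omega)$ blocks and contributes at most $(O(L\log\omega))^L=\omega^{6+o(1)}$ sets $S$. Each instance of (2) is a linear system, which gives the operation count. ∎

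## Appendix D: Proof of Proposition 1

We write $\tilde O(x)$ for a quantity of norm at most $\omega^cx$, where $c$ is absolute and does not depend on $C_0$. For $N\times K$ matrices, $P\simeq Q$ means $\|P-Q\|_{\rm F}=\tilde O(\sqrt N/d)$.

*Step 1: expansion of the embedding.* Define

$$M=(1-\varphi)I+\tfrac\varphi K\mathbf 1\mathbf 1^\top,\qquad\bar A=\tfrac{dK}NZMZ^\top=\mathbb EA+aI,\qquad\Xi=(A-\mathbb EA)Z/d,$$

where expectations are conditional on the partition. Let $\xi_i$ be the rows of $\Xi$.

The scalar and matrix Bernstein inequalities [17, Ths. 2.8.4 and 5.4.1] show that, with probability $1-O(1/N)$, the quantities $\|A-\bar A\|/d$, $|\Xi_{ik}|$ and $|\mathbf 1^\top\xi_i|$ are all $O(\sqrt{\log N/d})$. On this event $D^{-1/2}=d^{-1/2}(I+\Delta)$, where $\Delta$ is diagonal and

$$\Delta_{ii}=-\tfrac12\mathbf 1^\top\xi_i+\tilde O(1/d).$$

Hence $A_{\sf norm}-\bar A/d=\tilde O(d^{-1/2})$.

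The matrix $\bar A/d$ has the same range as $Z$, and its nonzero eigenvalues are at least $1/2$. Put $\Pi=V_KV_K^\top$. By the Weyl and Davis–Kahan inequalities,

$$A_{\sf norm}(I-\Pi)=\tilde O(d^{-1/2}),\qquad\|(I-\Pi)Z\|_{\rm F}=\tilde O(\sqrt{N/d}).$$

Multiplying these bounds gives $A_{\sf norm}\Pi Z\simeq A_{\sf norm}Z$.

Let $\bar\Delta=\frac KNZ^\top\Delta Z$, which is $\tilde O(d^{-1/2})$. Then

$$A\Delta Z/d\simeq\bar A\Delta Z/d=ZM\bar\Delta\simeq(AZ/d)\bar\Delta.$$

Thus $A_{\sf norm}Z\simeq(I+\Delta)(AZ/d)(I+\bar\Delta)$. Since $AZ/d\simeq ZM+\Xi$, we obtain

$$X:=A_{\sf norm}\Pi Z(I+\bar\Delta)^{-1}M^{-1}\simeq(I+\Delta)(Z+\Xi M^{-1}).$$

By Markov's inequality, all but $\omega^{-12}N$ of the rows of $X$ satisfy

$$x_i=e_k+R_k\xi_i+\tilde O(1/d),\qquad k=z(i),\quad R_k=(I-\tfrac12e_k\mathbf 1^\top)M^{-1}.\tag{11}$$

The exceptions make up less than a fraction $p/2$ of any community. Also $\|R_k\xi_i\|=O(\sqrt{\omega/d})\le\varepsilon/2$, which proves concentration.

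The columns of $X$ lie in the range of $V_K$. They span it, because $X$ has a row within $\varepsilon$ of each $e_k$. Finally, $\varepsilon\le\delta^8$ when $C_0$ is large.

*Step 2: spread.* Fix $\Omega\subseteq\mathcal C_k$ of size $\lceil\omega^{25}\rceil$, and note that $N/K\ge d$. For $i\in\Omega$, obtain $\xi_i'$ from $\xi_i$ by omitting the terms for pairs inside $\Omega$. The vectors $\xi_i'$ are i.i.d., and $\xi_i'-\xi_i=\tilde O(1/d)$.

For a unit vector $v$, put $u=R_k^\top v$. Since $R_k^{-1}=M(I+e_k\mathbf 1^\top)$, we have $\|u\|\ge1/(2\sqrt K)$. The variable $\langle\xi_i',u\rangle$ is a sum of independent centered terms bounded by $\|u\|/d$. Its variance is at least

$$\frac{\|u\|^2}{d^2}\cdot\frac N{2K}\cdot\frac b2=\frac{\varphi\|u\|^2}{4Kd}\ge\frac1{16\,\omega^4d}.$$

The Berry–Esseen theorem gives, for every $c$,

$$\mathbb P\big(|\langle R_k\xi_i',v\rangle-c|\le2\delta\varepsilon\big)=O(\delta\varepsilon\omega^2\sqrt d)+\tilde O(d^{-1/2})=O(\omega^{-12}).\tag{12}$$

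Slabs in $\mathbb R^K$ have VC dimension $O(K)$. By [17, Th. 8.3.23], the largest deviation between the frequency of a slab in $\Omega$ and its probability has expectation $O(\sqrt{K/|\Omega|})=O(\omega^{-12})$.

A frequency in $\mathcal C_k$ is the average of the frequencies in all such sets $\Omega$. Therefore

$$\mathbb E\sup_{v,c}\frac{\big|\{i\in\mathcal C_k:|\langle R_k\xi_i,v\rangle-c|\le\frac32\delta\varepsilon\}\big|}{|\mathcal C_k|}=O(\omega^{-12}).$$

By Markov's inequality and a union bound, the supremum is at most $p/2$ for every $k$, with probability $1-O(1/\omega)$. Together with (11), this proves spread. ∎

## Appendix E: Proof of Theorem 2

Take $X$ from Appendix D, or any basis of the range of $V_K$ if that construction fails. We choose $B=X\Lambda\Gamma$, where $\Gamma$ is an independent $K\times K$ standard Gaussian matrix and $\Lambda$ is specified below. The observed covariance is a function of $X_{\sf o}\Lambda\Gamma$, so we may give this matrix to the estimator. The sampled nodes are distinct except with probability $n^2/N$, and by symmetry their names are then uninformative.

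If $P$ has $K$ columns and full row rank, the formula for Gaussian relative entropy and Pinsker's inequality give

$$d_{\rm TV}(P\Gamma,P'\Gamma)=O\big(K\|P^+(P'-P)\|\big).\tag{13}$$

Choose $N/K-K$ unobserved nodes in each community. Define $\tilde\xi_i$ like $\xi_i$, using only pairs between $i$ and these nodes. Let $\tilde X$ have rows $e_{z(i)}+R_{z(i)}\tilde\xi_i$.

The pairs consisting of a label and a row of $\tilde X$ may be taken i.i.d., and their law is invariant under permutations of the communities. The rows obey (12), so Lemma 3 applies to them. With probability $1-O(1/\omega)$, each row is within $\varepsilon$ of $e_{z(i)}$ and, by (11),

$$X_{\sf o}-\tilde X=\tilde O(1/d).\tag{14}$$

*Part 1.* First let $n=K$. Put $h=(e_1-e_2)/\sqrt2$ and

$$\Lambda=\Lambda_g=I-(1-g)hh^\top,\qquad g=d^{-\theta},$$

where $\theta$ is independent and uniform on $[0.6,0.9]$. Consider the event that exactly three sampled nodes lie in $\mathcal C_1\cup\mathcal C_2$, with both communities represented. Its probability is

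$$\tfrac34\tbinom K3(2/K)^3(1-2/K)^{K-3}=(1-1/K)(1-2/K)^{K-2}\ge\tfrac23e^{-2}.$$

Condition on this event and on the positions of the three nodes. By Lemma 3, with probability $1-O(1/\omega)$ we have $\|\tilde X^{-1}\|\le1/(\delta^2\varepsilon)=\tilde O(\sqrt d)$.

Let $\nu=\tilde X^{-\top}h$. For $j\in T_1$ and $j'\in T_2$, the vector $\tilde X^\top(e_j-e_{j'})$ is within $2\varepsilon$ of $\sqrt2\,h$. Together with $\|\tilde X\|\le2\sqrt K$, this gives

$$1/(2\sqrt K)\le\|\nu\|\le1+\sqrt2\,\delta^{-2}.\tag{15}$$

Hence $\|(\tilde X\Lambda_g)^{-1}\|\le\|\tilde X^{-1}\|+\|\nu\|/g=\tilde O(d^{0.9})$. By (13) and (14), replacing $X_{\sf o}$ by $\tilde X$ changes the law of the data by $\tilde O(d^{-0.1})$.

Now condition on the other rows and labels, and on each of the three special rows up to interchanging communities 1 and 2. Six label patterns remain, and they are equally likely. They produce three different partitions, each twice. With probability $1-O(1/\omega)$, all six corresponding matrices obey the bounds above.

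Any two of these matrices, $\tilde X$ and $\tilde X'$, agree on $h^\perp$. Thus $\tilde X^{-1}\tilde X'$ fixes $h^\perp$ pointwise and sends $h$ to $\beta h+f$, where $f\perp h$ and $f=\tilde O(\sqrt d)$. It follows that

$$(\tilde X\Lambda_{\beta g})^{-1}\tilde X'\Lambda_g=I+gfh^\top=I+\tilde O(d^{-0.1}).$$

By (13) and Gaussian symmetry, the law of $\tilde X'\Lambda_g\Gamma$ is within $\tilde O(d^{-0.1})$ of that of $\tilde X\Lambda_{|\beta|g}\Gamma$.

The vector $\nu'=\tilde X'^{-\top}h$ satisfies $\nu=\beta\nu'$, so (15) gives $|\log|\beta||=O(\log\omega)$. The laws of $g$ and $|\beta|g$ therefore differ in total variation by $O(\log\omega/\log d)=O(1/C_0)$.

The six data laws are thus within $O(1/C_0+1/\omega)$ of each other. For large $C_0$ and $N$, the failure probability is at least

$$\tfrac23e^{-2}\big(\tfrac23-O(1/C_0+1/\omega)\big)\ge\tfrac1{20}.$$

For $n<K$, reveal the data of $K-n$ further nodes for free. The errors counted above concern only the three special nodes. These all lie among the first $n$ with probability $\binom n3/\binom K3$.

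*Part 2.* Let $t=K-n+1$. Let $U$ be the space of vectors whose first $t$ coordinates are equal. It has dimension $n$, and we denote its projector by $P_U$. Take $\Lambda=P_U+d^{-1}(I-P_U)$.

By Lemma 3, with probability $1-o(1)$ the matrix $\tilde XP_U$ has full row rank and pseudoinverse $\tilde O(\sqrt d)$. By (13) and (14), we may replace the data by $\tilde XP_U\Gamma$ at a cost $o(1)$ in total variation.

The matrix $\tilde XP_U$ is unchanged when the first $t$ coordinates of any row are permuted. Reveal which sampled nodes lie in the first $t$ communities, and let $\ell$ be their number. Their labels remain independent and uniform on $[t]$.

A guess that joins two of these nodes is correct with probability at most $1/t$. A guess that separates all of them is correct with probability at most $\exp(-\ell(\ell-1)/(2t))$. The hypotheses give $t\to\infty$ and $tn^2/K^2\to\infty$. Since $\ell$ is binomial with mean $tn/K$, we have $\ell^2/t\to\infty$ in probability. Both bounds tend to zero. ∎

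## Appendix F: Proof of Theorem 3

*Part 1.* Some community is missing with probability at most $Ke^{-n/K}=e^{-t}$. Otherwise $\sigma_{\min}(Z_{\sf o})\ge1$, and the projectors onto the ranges of $X_{\sf o}$ and $Z_{\sf o}$ differ by at most $\|E\|\le n^{-3/2}$. The latter projector has entries at least $1/n$ within groups and zero elsewhere. Thresholding the former at $1/(2n)$ recovers the groups.

*Part 2.* Let $h=\lfloor(K-1)/2\rfloor$. For each $k\le h$, cut $\mathcal C_{h+k}$ into equal halves. Let $\chi_k$ equal $+1$ on one half, $-1$ on the other, and zero elsewhere. For a small $\alpha\in(0,\varepsilon/2]$, define the columns of $X$ by

$$Xe_k=\begin{cases}1_{\mathcal C_k}+\alpha\chi_k,&k\le h,\\ 1_{\mathcal C_k},&h<k<K,\\ 1_{\mathcal C_K}-\alpha\sum_{j\le h}\chi_j,&k=K.\end{cases}$$

Every row is within $\varepsilon$ of $e_{z(i)}$, and the columns sum to $\mathbf 1$.

Let $\Pi$ project onto the range of $X$. As $\alpha\to0$, it tends to $\frac KNZZ^\top$. Hence $A=\Pi+c\,\mathbf 1\mathbf 1^\top/N$ has positive entries for some $c=c(\alpha)>0$ that tends to zero. This defines a regular weighted graph, with loops, in which the normalized cut of the communities tends to zero with $\alpha$. Since $A_{\sf norm}=A/(1+c)$, the ranges of $V_K$ and $X$ coincide.

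With independent standard Gaussian variables $f_0,\dots,f_{K-1}$, use the excitation

$$y=f_0\mathbf 1+\sum_{k\le h}\frac{f_k}\alpha Xe_k+\sum_{h<k<K}f_k1_{\mathcal C_k}.$$

Its covariance has rank $K$, and the ideal filter leaves it unchanged. On the halves of $\mathcal C_{h+k}$, the signal equals $f_0+f_{h+k}\pm f_k$.

Call $k\le h$ *ambiguous* if $\mathcal C_k$ is missing and both halves of $\mathcal C_{h+k}$ are sampled. For such $k$, the two variables $f_{h+k}\pm f_k$ are independent $\mathcal N(0,2)$. They are also independent of $f_0$ and of the signals at all other observed nodes.

Suppose that $\ell$ indices are ambiguous. Permuting their $2\ell$ halves preserves the probability of the sample, the set of ambiguous indices, and the observed covariance. Given the data and this set, the pairing of the halves is therefore uniform. The success probability is at most $\mathbb E[1/(2\ell-1)!!]$.

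It remains to show that $\ell\to\infty$ in probability. Put $\mu=n/K\in[1,\log K]$. By inclusion–exclusion, one index is ambiguous with probability $(1+o(1))q$, where $q=e^{-\mu}(1-e^{-\mu/2})^2$. Two given indices are both ambiguous with probability $(1+o(1))q^2$. Since $hq$ is of order $Ke^{-\mu}=e^{-t}\to\infty$, Chebyshev's inequality completes the proof. ∎

## References

[1] H.-T. Wai, Y. C. Eldar, A. E. Ozdaglar, and A. Scaglione, "Community inference from partially observed graph signals: Algorithms and analysis," *IEEE Trans. Signal Process.*, vol. 70, pp. 2136–2151, 2022.

[2] H.-T. Wai, S. Segarra, A. E. Ozdaglar, A. Scaglione, and A. Jadbabaie, "Blind community detection from low-rank excitations of a graph filter," *IEEE Trans. Signal Process.*, vol. 68, pp. 436–451, 2020.

[3] M. T. Schaub, S. Segarra, and J. N. Tsitsiklis, "Blind identification of stochastic block models from dynamical observations," *SIAM J. Math. Data Sci.*, vol. 2, no. 2, pp. 335–367, 2020.

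[4] T. M. Roddenberry, M. T. Schaub, H.-T. Wai, and S. Segarra, "Exact blind community detection from signals on multiple graphs," *IEEE Trans. Signal Process.*, vol. 68, pp. 5016–5030, 2020.

[5] H.-S. Nguyen and H.-T. Wai, "On detecting low-pass graph signals under partial observations," 2024, *arXiv:2405.10001*.

[6] G. Puy, N. Tremblay, R. Gribonval, and P. Vandergheynst, "Random sampling of bandlimited signals on graphs," *Appl. Comput. Harmon. Anal.*, vol. 44, no. 2, 2018.

[7] F. Bunea, C. Giraud, X. Luo, M. Royer, and N. Verzelen, "Model assisted variable clustering: Minimax-optimal recovery and algorithms," *Ann. Statist.*, vol. 48, no. 1, 2020.

[8] R. O. Schmidt, "Multiple emitter location and signal parameter estimation," *IEEE Trans. Antennas Propag.*, vol. 34, no. 3, 1986.

[9] M. E. Davies and Y. C. Eldar, "Rank awareness in joint sparse recovery," *IEEE Trans. Inf. Theory*, vol. 58, no. 2, 2012.

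[10] H. Usefi, "Clustering, multicollinearity, and singular vectors," 2020, *arXiv:2008.03368*.

[11] K. L. Clarkson, "Las Vegas algorithms for linear and integer programming when the dimension is small," *J. ACM*, vol. 42, no. 2, 1995.

[12] M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, and A. Sidford, "Uniform sampling for matrix approximation," in *Proc. ITCS*, 2015.

[13] E. Prange, "The use of information sets in decoding cyclic codes," *IRE Trans. Inf. Theory*, vol. 8, no. 5, 1962.

[14] J. Capon, "High-resolution frequency-wavenumber spectrum analysis," *Proc. IEEE*, vol. 57, no. 8, 1969.

[15] B. Awerbuch and R. Kleinberg, "Adaptive routing with end-to-end feedback: Distributed learning and geometric approaches," in *Proc. STOC*, 2004.

[16] D. Dubhashi and D. Ranjan, "Balls and bins: A study in negative dependence," *Random Struct. Algorithms*, vol. 13, no. 2, 1998.

[17] R. Vershynin, *High-Dimensional Probability*. Cambridge, U.K.: Cambridge Univ. Press, 2018.
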